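\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Th}{\widehat{T}}
\newcommand{\Tg}{\widetilde{T}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Alg}{\textsc{BatchMB}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}

\title{Model-Based Reinforcement Learning in Metric Spaces\\ with Changing Objectives}
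\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with Lipschitz rewards and transitions on a
state-action space of dimension $d$, whose state space has dimension $d_\S$. For one fixed
objective and $d_\S>2$, Sinclair, Wang, Jain, Banerjee and Yu bounded the regret of a
model-based algorithm over $K$ episodes of length $H$ by
$\tilde O(H^{1+1/(d+1)}K^{1-1/(d+d_\S)})$. We prove a smaller bound against a stronger
benchmark. A new objective may be announced before every episode, and the agent is compared
with the optimal policy for that episode. For any sequence of objectives fixed in advance, our
regret is $\tilde O(HK^{1-1/(d+2)})$, which cannot be improved even for a single objective.

We also determine the cost of objectives that react to the data. If they are picked adaptively
from a menu of size $e^{HM}$ and $d_\S>2$, the minimax regret is
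\[
\tilde\Theta\Big(H\min\Big\{M^{\frac{d_\S-2}{d_\S(d+2)}}K^{1-\frac1{d+2}},\;
K^{1-\frac1{d+d_\S}}\Big\}\Big).
\]
For $d_\S\le2$, adaptivity costs at most logarithmic factors. The exponent in the earlier
theorem is thus the optimal one for unrestricted adaptive objectives, and it can be lowered for
every polynomially smaller $M$.
\end{abstract}

\tableofcontents

\section{Introduction}

In reinforcement learning (RL), an agent learns to control an unknown system while it operates
that system. Model-free algorithms estimate the optimal value function directly. Model-based
algorithms estimate the rewards and the dynamics, and then plan. A common argument for the second
approach is that a model outlives any one objective. The operator of an ambulance fleet may
revise travel costs and district priorities every day, while the process that generates the
calls stays the same.

The regret bounds available in metric spaces do not support this argument. They concern one fixed
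objective, and for $d_\S>2$ the model-based bounds grow faster in $K$ than the model-free ones
(Table~\ref{tab}). The loss comes from estimating the transition kernel in Wasserstein distance,
that is, against all Lipschitz test functions at once. Sinclair et al.~\cite{adamb} identify this
step as the obstacle to improving their theorem. When the objective changes in every episode, the
planner really does use many test functions, and one might expect the loss to be unavoidable. We
show that this depends on how much the objectives can react to the data.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Objectives & Regret\\
\midrule
\textsc{AdaMB} \cite{adamb}, $d_\S>2$ & one & $H^{1+\frac1{d+1}}K^{1-\frac1{d+d_\S}}$\\
\textsc{AdaMB} \cite{adamb}, $d_\S\le2$ & one & $H^{1+\frac1{d+1}}K^{1-\frac1{d+d_\S+2}}$\\
\textsc{AdaMB}, later analysis \cite{online} & one & $H^{3/2}K^{1-\frac1{d+p}}$\\
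\textsc{KBVI-BUCB} \cite{long} & one & $H^{1+\frac1{d+2}}K^{1-\frac1{d+d_\S+1}}$\\
$Q$-learning \cite{adaql,song} & one & $H^{5/2}K^{1-\frac1{d+2}}$\\
\midrule
\Alg{} (Theorem~\ref{thm:upper}) & any fixed sequence & $HK^{1-\frac1{d+2}}$\\
 & adaptive, $M\le K^{p/(d+p)}$ & $HM^{\frac{p-2}{p(d+2)}}K^{1-\frac1{d+2}}$\\
 & adaptive, unrestricted & $HK^{1-\frac1{d+p}}$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & each of the three & matching\\
\bottomrule
\end{tabular}
\caption{\em Worst-case regret without Lipschitz constants and logarithms. Here
$p=\max\{d_\S,2\}$, and the menu of objectives has size at most $e^{HM}$.}
\label{tab}
\end{table}

\subsection{Our Contributions}

We give a model-based algorithm, \Alg, for the Lipschitz model of \cite{adamb}, extended so that
a known term is added to the reward and may change in every episode. Its regret against the
per-episode optimal policies satisfies
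\[
R(K)\lesssim LH\,\min\{M,K^{p/(d+p)}\}^{\frac{p-2}{p(d+2)}}\,K^{\frac{d+1}{d+2}},
\qquad p=\max\{d_\S,2\},
\]
where $L$ is the same combination of Lipschitz constants as in \cite{adamb}. There is no
lower-order term and no condition relating $K$ to $H$. For every $M$, including $M=\infty$, this
improves on the bound that Theorem~4.1 of \cite{adamb} gives for a single objective.

We prove a lower bound that matches in $H$, $K$ and $M$ up to logarithms. It shows that fixed and
adaptive sequences of objectives have different regret exponents exactly when $d_\S>2$. In the
construction, the environment announces an objective that strongly favors one hidden state-action
pair, yet is uniformly distributed given everything the agent has seen.

The main tool for the upper bound is a compression lemma. All $K$ sets of value functions
computed by the planner can be reconstructed approximately from independent ``ghost'' samples and
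a short description. This limits how far the planner can overfit.

\subsection{Related Work}

\head{Nonparametric Algorithms} For one objective, the exponent $(d+1)/(d+2)$ is attained by
model-free algorithms \cite{adaql,song}, and it is optimal already for contextual bandits
\cite{slivkins}. Model-based guarantees appear in \cite{adamb,online,kernel,long}. The bounds of
\cite{cao,online} depend on the zooming dimension of a single $Q^\star$. From \cite{adamb} we take
the coupling with ghost samples and the Lipschitz extension of the value estimates.

\head{Changing Objectives} Our protocol follows Wu, Braverman and Yang \cite{wu}, who study
tabular problems in which a preference vector is announced before each episode. Chen and Zhang
\cite{chen} study tabular problems with changing action sets. In tabular exploration without
rewards, a fixed list of tasks costs a factor logarithmic in its length \cite{task}, whereas all
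tasks together cost an extra factor of the number of states \cite{free}. Our two extreme rates are
regret analogues of this contrast.

\head{Tabular RL} Zhang, Chen, Lee and Du \cite{zhang} decouple value estimates from transition
estimates by using doubling batches and a union bound over the possible update schedules. We use
this idea. It does not apply directly to a discretized problem, because a sample also depends on
the position of the state inside its cell. The compression lemma handles that dependence.

\head{Empirical Processes} The compression uses Maurey's empirical method \cite{pisier}. Our
multiscale Wasserstein estimate is the classical one \cite{dudley,weed}. Bounding overfitting by
description length is standard in adaptive data analysis \cite{dwork}.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:alg} describes the algorithm. The
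results are stated in Section~\ref{sec:main} and their proofs are outlined in
Section~\ref{sec:sketch}. Sections~\ref{sec:conc}--\ref{sec:overfit} prove the main lemmas. The
appendices combine them, prove one concentration lemma, and prove the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{MDP and Policies}

The Markov decision process (MDP) has state space $\S$, action space $\A$ and horizon $H$. Playing
$a$ in state $x$ at step $h$ produces a reward in $[0,1]$ with mean $r_h(x,a)$ and a next state
with law $T_h(\cdot\mid x,a)$. Both $r$ and $T$ are unknown. An \emph{objective} is a list
$u=(u_h)_{h\in[H]}$ of functions $u_h:\S\times\A\to[0,1]$.

At the start of episode $k\in[K]$, the environment announces a state $X_1^k$ and an objective
$u^k$. The agent then fixes a policy $\pi^k$. At step $h$ it plays $A_h^k=\pi_h^k(X_h^k)$,
observes the reward $R_h^k$ and the next state $X_{h+1}^k$, and earns
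$R_h^k+u_h^k(X_h^k,A_h^k)$.

The objectives belong to a deterministic \emph{menu} $\U$ with $\log|\U|\le HM$, where
$M\in[1,\infty]$. The agent knows $M$ but need not know $\U$. The environment may choose
$(X_1^k,u^k)$ using the whole history, the true MDP and its own randomness. Three cases are worth
keeping in mind.
\begin{itemize}
\item The problem of \cite{adamb} is $\U=\{0\}$, with $M=1$.
\item Any sequence of objectives fixed in advance has $|\U|\le K$, so $M=\log(3K)$ suffices.
\item An adaptive choice among $e^M$ functions at each step gives a menu of size $e^{HM}$.
\end{itemize}

\subsection{Value Function and Bellman Equations}

Let $V_h^{\pi,u}(x)$ be the expected earnings of $\pi$ from state $x$ at step $h$ under objective
$u$. The optimal values satisfy $V_{H+1}^{\star,u}=0$ and
\[
Q_h^{\star,u}(x,a)=u_h(x,a)+r_h(x,a)+\int V_{h+1}^{\star,u}\,dT_h(\cdot\mid x,a),\qquad
V_h^{\star,u}(x)=\max_aQ_h^{\star,u}(x,a).
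\]
The regret is
\[
R(K)=\sum_{k=1}^K\Big(V_1^{\star,u^k}(X_1^k)-V_1^{\pi^k,u^k}(X_1^k)\Big).
\]

\subsection{Metric Space and Lipschitz Assumptions}

The spaces $(\S,\D_\S)$ and $(\A,\D_\A)$ are compact and have diameter at most $1$. For every
$t\in(0,1]$ they have $t$-nets with at most $c_0t^{-d_\S}$ and $c_0t^{-d_\A}$ points. We put
$d=d_\S+d_\A$. The metric on $\S\times\A$ satisfies $\D\le\D_\S+\D_\A$.

\begin{assumption}\label{ass}
Each $r_h$ is $L_r$-Lipschitz. Each $T_h$ is $L_T$-Lipschitz in the $1$-Wasserstein distance. For
every $u\in\U$ and $h\in[H]$, the function $Q_h^{\star,u}$ is $L_V$-Lipschitz.
\end{assumption}

For $\U=\{0\}$ this is the assumption of \cite{adamb}. If $L_T<1$, the last condition holds for
the menu of all $L_r$-Lipschitz objectives, with $L_V=2L_r/(1-L_T)$. Put
$L=1+L_r+L_V+L_VL_T$. Then $V_h^{\star,u}$ is $L_V$-Lipschitz, and the Bellman equation shows that
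$u_h+r_h$ is $L$-Lipschitz.

We write $\iota=\log(3HK/\delta)$. The letter $C$ denotes constants that depend only on $d$ and
$c_0$, and $\lesssim$ hides such a constant times a fixed power of $\iota$. For a measure $P$ and
a function $f$, we write $Pf=\int f\,dP$ and $\spn(f)=\max f-\min f$.

\section{Algorithm}\label{sec:alg}

\Alg{} keeps one empirical model, and plans in it for each announced objective. Its parameters are
\begin{equation}\label{eq:par}
p=\max\{d_\S,2\},\quad M_K=\min\{M,K^{\frac p{d+p}}\},\quad \rho=M_K^{-1/p},\quad
\Gamma=\rho^2M_K,\quad \eps=(\Gamma/K)^{\frac1{d+2}}.
\end{equation}
Since $\Gamma=\rho^{2-p}$ and $1/K\le\rho^{d+p}$, they satisfy
\begin{equation}\label{eq:facts}
\Gamma\ge1,\qquad K^{-1/2}\le\eps\le\rho\le1,\qquad \Gamma\eps^{-d}=K\eps^2,\qquad
\rho=\eps\ \text{ if }M>M_K.
\end{equation}

\head{Cells} Fix $\eps$-nets $\Y\subset\S$ and $\A_\eps\subset\A$ of the sizes above. Let $[x]$ be
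a point of $\Y$ nearest to $x$. A \emph{cell} is a triple $c=(h,y,a)\in[H]\times\Y\times\A_\eps$.
It is visited in episode $k$ if $([X_h^k],A_h^k)=(y,a)$.

\head{Update Counts} Let $n_0=\lceil\Gamma/\eps\rceil$. The visits to each cell are divided into
consecutive \emph{batches} of sizes $n_0,2n_0,4n_0,\dots$. We write $n_\beta$ for the size of
batch $\beta$. Once $\beta$ is complete, we compute its mean reward $\hat r_\beta$, rounded down
to a multiple of $\eps$, and the empirical law $\Th_\beta$ of its rounded next states
$[X_{h+1}^k]$.

The \emph{active} batch of a cell is the last one completed before the current episode. A cell is
\emph{blank} if it has no active batch, or if $h$ is a multiple of $\tau=\lceil1/\eps\rceil$. The
second rule stops errors from accumulating over more than $\tau$ steps.

\head{Compute Estimates} Given $u$, set $\Vb_{H+1}=0$. For $h=H,\dots,1$ and
$(y,a)\in\Y\times\A_\eps$, set
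\begin{align}
\Qb_h(y,a)&=u_h(y,a)+
\begin{cases}
1+\max\Vb_{h+1}&\text{if $(h,y,a)$ is blank},\\
\hat r_\beta+\Th_\beta\Vb_{h+1}+2Ln_0/n_\beta&\text{otherwise, with $\beta$ its active batch},
\end{cases}\label{eq:Q}\\
\Vb_h(y)&=\min_{y'\in\Y}\Big\{\max_{a\in\A_\eps}\Qb_h(y',a)+L_V\D_\S(y,y')\Big\}.\label{eq:V}
\end{align}
Thus $\Vb_h$ is $L_V$-Lipschitz on $\Y$, and $\Vb_h(y)\le\max_a\Qb_h(y,a)$.

\begin{algorithm}[h]
\caption{Model-Based Reinforcement Learning with Batched Estimates (\Alg)}
\begin{algorithmic}[1]
\For{each episode $k=1,\dots,K$}
\State Receive $X_1^k$ and $u^k$
\State Compute $\Qb^k$ and $\Vb^k$ from \eqref{eq:Q} and \eqref{eq:V} with $u=u^k$
\For{each step $h=1,\dots,H$}
\State Play $A_h^k\in\arg\max_{a\in\A_\eps}\Qb_h^k([X_h^k],a)$
\State Add $(R_h^k,[X_{h+1}^k])$ to the unfinished batch of the cell $(h,[X_h^k],A_h^k)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

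\section{Main Results}\label{sec:main}

\subsection{Worst-Case Regret Guarantees}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds. For all $H,K\ge1$, $M\in[1,\infty]$ and $\delta\in(0,1)$, and
for any rule that chooses the starting states and objectives, \Alg{} satisfies
\[
R(K)\lesssim LHK\eps=LH\,M_K^{\frac{p-2}{p(d+2)}}\,K^{\frac{d+1}{d+2}}
\]
with probability at least $1-\delta$. In particular, $R(K)\lesssim LHK^{1-1/(d+2)}$ for every
sequence of objectives fixed in advance, taking $M=\log(3K)$. For every $M$ we have
$R(K)\lesssim LHK^{1-1/(d+p)}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\S=[0,1]^{d_\S}$ and $\A=[0,1]^{d_\A}$, where $d_\S,d_\A\ge1$ and all metrics are
$\ell_\infty$. Let $H\ge d_\S+2$, $K\ge1$ and $M\in[1,\infty]$. For every algorithm there are an
MDP, a menu with $\log|\U|\le HM$ and a rule for choosing objectives, such that
Assumption~\ref{ass} holds with $L_r,L_T,L_V\le1$ and
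\[
\E[R(K)]\ge\frac{H\,M_K^{\frac{p-2}{p(d+2)}}\,K^{\frac{d+1}{d+2}}}{C\log(3K)}.
\]
The bound $\E[R(K)]\ge HK^{(d+1)/(d+2)}/C$ can be obtained with $\U=\{0\}$.
\end{theorem}

\head{Comparison to Model-Based Methods} In the setting of \cite{adamb},
Theorem~\ref{thm:upper} removes the factor $H^{1/(d+1)}$. It replaces $d+d_\S$ by $d+2$ in the
exponent when $d_\S>2$, and $d+d_\S+2$ by $d+2$ when $d_\S\le2$. Both gains persist when every
episode has its own objective, fixed in advance. Theorem~\ref{thm:lower} explains the earlier
exponent for $d_\S>2$: it is the correct one once $M\ge K^{d_\S/(d+d_\S)}$.

\head{Comparison to Model-Free Methods} For one objective, our exponent of $K$ equals that of
\cite{adaql,song}, and our dependence on $H$ is smaller. Those guarantees do not cover changing
objectives. Treating the objective as part of the state would add the dimension of the menu to
$d$, whereas here the menu enters only through $M$.

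\head{Discussion of Limitations} The results are worst-case. For a single objective, the zooming
bounds of \cite{cao,online} can be smaller on favorable instances. We have not optimized the
dependence on $L$ or $d$, and the algorithm needs an upper bound on $M$. It stores $O(HK)$ numbers
and replans in each episode in time $O(H(K+|\Y|^2))$, so we claim no improvement over
\cite{adamb} in storage or running time.

\subsection{Policy-Identification Guarantees}

The regret bound yields a model that serves new objectives without further exploration.

\begin{corollary}
Suppose the pairs $(X_1^k,u^k)$ are i.i.d., from any distribution over starting states and
objectives that satisfy Assumption~\ref{ass}. Run \Alg{} with $M=\log(3K)$ and keep the model
from the start of a uniformly random episode. For a fresh pair $(X,u)$, let $\pi$ be the policy
planned for $u$ in this model. Then
\[
\E\big[V_1^{\star,u}(X)-V_1^{\pi,u}(X)\big]\lesssim LHK^{-1/(d+2)}.
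\]
\end{corollary}

\begin{proof}
The pair $(X_1^k,u^k)$ is independent of the model at the start of episode $k$, so the left side
equals $\E[R(K)]/K$. Condition on all $K$ pairs, which fixes a menu of size at most $K$. Apply
Theorem~\ref{thm:upper} with $\delta=1/(2K)$, and use $R(K)\le2HK$ on the failure event.
\end{proof}

\section{Proof Sketch}\label{sec:sketch}

The upper bound has three parts, which are combined in Appendix~\ref{app:regret}.

\subsection{Concentration and Clean Events (Section~\ref{sec:conc})}

We couple each observed transition with a ghost sample drawn at the center of its cell. We also
split each Lipschitz function at scale $\rho$. The coarse part concentrates uniformly over all
functions, at rate $\sqrt{\rho^{2-p}/n}$ for a batch of size $n$. The fine part has size $\rho$,
so a union bound over the menu costs $\rho\sqrt{M/n}$ per step. The value of $\rho$ in
\eqref{eq:par} balances these two rates.

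\subsection{Regret Decomposition (Section~\ref{sec:decomp})}

Approximate optimism reduces the regret to the bonuses and one further term. That term is the
ghost sampling error of the fine part of $\Vb^k_{h+1}$. It is not a martingale, because
$\Vb^k_{h+1}$ depends on the data.

\subsection{Bounds on Sums of Sampling Errors (Section~\ref{sec:overfit})}

We approximate $\Vb^k_{h+1}$ by a function of the ghosts at later steps, the objective, and a
description containing $m$ pairs of states per batch. The approximation error is of order
$m^{-1/2}$ and the union bound costs $m^{1/2}$. Chaining over $m$ therefore loses only logarithms.
A selection argument lets all $H$ steps share the cost of naming one objective.

\section{Concentration Bounds, Optimism, and Clean Events}\label{sec:conc}

Only the first $1+\lfloor\log_2K\rfloor$ batches of a cell can be completed. From now on we
consider only these, and $J$ denotes their total number over all cells. By \eqref{eq:facts},
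\begin{equation}\label{eq:J}
J\Gamma\lesssim HK\eps^2,\qquad Jn_0\lesssim HK\eps,\qquad \log J\le C\iota,\qquad
\log|\Y|\le C\iota .
\end{equation}

\subsection{Ghost Samples}

For a cell $c=(h,y,a)$, let $P_c$ be the law of $[X']$ when $X'\sim T_h(\cdot\mid y,a)$. If
$[x]=y$ and $X'\sim T_h(\cdot\mid x,a)$, then
\begin{equation}\label{eq:W}
\text{the law of $[X']$ is within Wasserstein distance $(L_T+2)\eps$ of $P_c$.}
\end{equation}
We realize the interaction as follows. Draw independent \emph{ghosts} $Y_{c,i}\sim P_c$ for all
cells $c$ and all $i\ge1$. At the $i$th visit to $c$, take an optimal coupling in \eqref{eq:W},
and draw the rounded next state $Z_{c,i}$ from its conditional law given $Y_{c,i}$. Then draw the
reward and the next state from their conditional law given $Z_{c,i}$. The ghost $Y_{c,i}$ is
independent of everything used before this visit, so the interaction has the correct law.

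Each batch $\beta$ of $c$ corresponds to a fixed set of indices $i$. Let $\Tg_\beta$ be the
empirical law of its ghosts. This is defined whether or not $\beta$ is ever completed.

\subsection{Concentration of Reward and Transition Estimates}

For $i\ge0$, fix a map $\psi_i:\Y\to\Y$ that moves points by at most $2^{-i}$ and takes at most
$C2^{ip}$ values. To obtain one, group $\Y$ by the nearest point of a $2^{-i-1}$-net of $\S$ and
choose a representative of each group. We take $\psi_0$ to be constant. Let
$i_0=\lceil\log_2(1/\rho)\rceil$ and $\psi=\psi_{i_0}$. For $f:\Y\to\mathbb R$ and a batch $\beta$
of $c$, define
\[
G_\beta f=(\Tg_\beta-P_c)(f-f\circ\psi),\qquad \|f\|_\psi=\spn(f-f\circ\psi).
\]
Then $G_\beta$ is linear, and
\begin{equation}\label{eq:norm}
|G_\beta f|\le\|f\|_\psi\le2\spn(f),\qquad
\|f\|_\psi\le2L\rho\ \text{ if $f$ is $L_V$-Lipschitz.}
\end{equation}
Suppose $f$ is fixed and $\|f\|_\psi\le\omega$. By Hoeffding's inequality,
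$\chi=n_\beta(G_\beta f)^2/\omega^2$ satisfies $\PP(\chi\ge t)\le2e^{-2t}$. Hence
\begin{equation}\label{eq:mgf}
\E e^\chi\le3 .
\end{equation}
The next lemma, proved in Appendix~\ref{app:tech}, controls every error other than $G_\beta f$.

\begin{lemma}\label{lem:clean}
There is a deterministic $\eta=C(L_T+\iota)\eps$ such that the following holds with probability at
least $1-\delta/4$. For every completed batch $\beta$ of every cell $c=(h,y,a)$,
\begin{equation}\label{eq:couple}
\frac1{n_\beta}\sum_{i\in\beta}\D_\S(Z_{c,i},Y_{c,i})\le\eta,
\end{equation}
and for every $L_V$-Lipschitz $f:\Y\to\mathbb R$,
\begin{equation}\label{eq:clean}
\big|\hat r_\beta+\Th_\beta f-r_h(y,a)-P_cf-G_\beta f\big|\le\frac{Ln_0}{n_\beta}+CL\iota^2\eps .
\end{equation}
\end{lemma}

We call this the \emph{clean event}.

\subsection{Optimism Principle}

\begin{lemma}\label{lem:opt}
On the clean event, except with probability $\delta/4$, every episode $k$ satisfies
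\[
V_1^{\star,u^k}(X_1^k)-\Vb_1^k([X_1^k])\lesssim LH\eps .
\]
\end{lemma}

\begin{proof}
We first find numbers $s_h(u)\ge0$ such that, for all $u\in\U$ and all batches $\beta$ at step $h$,
\begin{equation}\label{eq:slack}
|G_\beta V_{h+1}^{\star,u}|\le\frac{Ln_0}{n_\beta}+s_h(u),\qquad \sum_hs_h(u)\lesssim LH\eps .
\end{equation}
If $M>M_K$, then $\rho=\eps$, and $s_h(u)=2L\eps$ works by \eqref{eq:norm}.

Otherwise put $\chi_\beta(u)=n_\beta(G_\beta V_{h+1}^{\star,u})^2/(2L\rho)^2$. Fix $u$ and one
batch $\beta_h$ at each step. These batches have independent ghosts, so \eqref{eq:mgf} gives
$\E\exp(\sum_h\chi_{\beta_h}(u))\le3^H$. There are at most $e^{HM}J^H$ such choices. By Markov's
inequality and a union bound, with probability at least $1-\delta/4$,
\[
\sum_h\max_{\beta\text{ at step }h}\chi_\beta(u)\le HM+H\log(3J)+\log(4/\delta)\le CHM\iota
\qquad\text{for all }u\in\U .
\]
Moreover $2L\rho\sqrt{\chi/n}\le Ln_0/n+L\rho^2\chi/n_0$, and $\rho^2/n_0\le\eps/M$. So
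\eqref{eq:slack} holds with $s_h(u)=(L\eps/M)\max_\beta\chi_\beta(u)$.

Now fix $k$, put $u=u^k$, and let $g_h=\max_{y\in\Y}(V_h^{\star,u}(y)-\Vb_h^k(y))$. For a cell
$c=(h,y,a)$,
\[
Q_h^{\star,u}(y,a)\le u_h(y,a)+r_h(y,a)+P_cV_{h+1}^{\star,u}+L\eps .
\]
If $c$ is blank, then $r_h(y,a)+P_cV_{h+1}^{\star,u}\le1+\max\Vb_{h+1}^k+g_{h+1}$. Otherwise apply
\eqref{eq:clean} to $f=V_{h+1}^{\star,u}$, then \eqref{eq:slack}, and then
$\Th_\beta V_{h+1}^{\star,u}\le\Th_\beta\Vb_{h+1}^k+g_{h+1}$. In both cases
\[
Q_h^{\star,u}(y,a)\le\Qb_h^k(y,a)+g_{h+1}+s_h(u)+CL\iota^2\eps .
\]
Restricting to actions in $\A_\eps$ loses at most $L\eps$. Since $V_h^{\star,u}$ is
$L_V$-Lipschitz, \eqref{eq:V} gives $g_h\le g_{h+1}+s_h(u)+CL\iota^2\eps$. Sum over $h$, using
$g_{H+1}=0$. Passing from $[X_1^k]$ to $X_1^k$ costs a further $L\eps$.
\end{proof}

\section{Sample-Path Regret Decomposition}\label{sec:decomp}

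Let $\K$ be the set of pairs $(k,h)$ at which the visited cell is not blank, and let $\beta_h^k$
be its active batch. A batch $\beta$ is active only while the next batch of its cell is being
filled. Therefore
\begin{equation}\label{eq:count}
\#\{(k,h)\in\K:\beta_h^k=\beta\}\le2n_\beta .
\end{equation}

\begin{lemma}\label{lem:decomp}
On the clean event, except with probability $\delta/4$,
\[
\sum_{k=1}^K\Big(\Vb_1^k([X_1^k])-V_1^{\pi^k,u^k}(X_1^k)\Big)
\lesssim LHK\eps+\sum_{(k,h)\in\K}\big|G_{\beta_h^k}\Vb_{h+1}^k\big| .
\]
\end{lemma}

\begin{proof}
If $c=(h,y,a)$ is the cell visited at $(k,h)$, let
\[
e_h^k=\Qb_h^k(y,a)-u_h^k(y,a)-r_h(y,a)-P_c\Vb_{h+1}^k .
\]
Since $\spn(\Vb_{h+1}^k)\le L_V$, we always have $|e_h^k|\le3L$. Let $\E_k$ denote expectation
given the history up to the announcement of $(X_1^k,u^k)$. The greedy rule gives
$\Vb_h^k(y)\le\Qb_h^k(y,a)$. By \eqref{eq:W} and the Lipschitz continuity of $u_h^k+r_h$,
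\[
\Vb_h^k([X_h^k])\le(u_h^k+r_h)(X_h^k,A_h^k)
+\E_k\big[\Vb_{h+1}^k([X_{h+1}^k])\mid X_h^k\big]+e_h^k+3L\eps .
\]
Taking $\E_k$ and summing over $h$ gives
\[
\Vb_1^k([X_1^k])-V_1^{\pi^k,u^k}(X_1^k)\le\E_k\sum_he_h^k+3LH\eps .
\]
By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$,
\[
\sum_k\E_k\sum_he_h^k\le\sum_{k,h}e_h^k+CLH\sqrt{K\iota},
\]
and $\sqrt K\le K\eps$ by \eqref{eq:facts}.

It remains to sum the $e_h^k$. At most $Jn_0+HK/\tau\lesssim HK\eps$ visits are to blank cells,
and each contributes at most $3L$. For $(k,h)\in\K$ and $\beta=\beta_h^k$, inequality
\eqref{eq:clean} gives
\[
e_h^k\le3Ln_0/n_\beta+CL\iota^2\eps+|G_\beta\Vb_{h+1}^k| .
\]
By \eqref{eq:count} and \eqref{eq:J}, the terms $3Ln_0/n_\beta$ sum to at most
$6LJn_0\lesssim LHK\eps$.
\end{proof}

\section{Adversarial Bounds for Errors over Batches}\label{sec:overfit}

\subsection{Functions with Short Descriptions}

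We first bound the sampling errors of functions that see the data only through a description
$\sigma$, the current objective, and the ghosts at later steps.

\begin{lemma}\label{lem:union}
Let $M<\infty$, let $\Sigma$ be a finite set, and let $\omega>0$. For each $\sigma\in\Sigma$,
$k\in[K]$, $u\in\U$ and $h\in[H]$, let $f_h^{\sigma,k,u}:\Y\to\mathbb R$ be determined by the
ghosts at steps after $h$, with $\|f_h^{\sigma,k,u}\|_\psi\le\omega$. Put
$\Lambda=\log(|\Sigma|/\delta')+J\log(3K+3)$. With probability at least $1-\delta'$, every
$\sigma\in\Sigma$ satisfies
\[
\sum_{(k,h)\in\K}\big|G_{\beta_h^k}f_h^{\sigma,k,u^k}\big|
\le2\omega\sqrt{HK\Lambda}+2\omega\sqrt{HKJM}.
\]
\end{lemma}

\begin{proof}
For a batch $\beta$ at step $h$, put
$\chi_\beta(\sigma,k,u)=n_\beta(G_\beta f_h^{\sigma,k,u})^2/\omega^2$. Fix $\sigma$, a partial map
$\kappa$ from batches to $[K]$ with image $I$, and objectives $(w^k)_{k\in I}$ in $\U$. Let
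\[
X=\sum_{\beta\in\operatorname{dom}\kappa}\chi_\beta\big(\sigma,\kappa(\beta),w^{\kappa(\beta)}\big).
\]
Given the ghosts at steps after $h$, the terms from later steps are fixed. The terms from step $h$
are then independent, and each obeys \eqref{eq:mgf}. Integrating out steps $1,2,\dots,H$ in this
order gives $\E e^X\le3^J$. There are at most $(K+1)^J$ maps $\kappa$, and for each of them at
most $e^{HM|I|}$ choices of objectives. So with probability at least $1-\delta'$, we have
$X\le\Lambda+HM|I|$ for all choices at once.

Work on this event and fix $\sigma$. Write $\chi_\beta(k)=\chi_\beta(\sigma,k,u^k)$ for the
realized objectives. For $I\subseteq[K]$, define
\[
\Phi(I)=\sum_\beta\max_{k\in I}\chi_\beta(k),
\]
where an empty maximum is $0$. Taking $\kappa(\beta)$ to be a maximizer shows that
$\Phi(I)\le\Lambda+HM|I|$.

Choose $I$ to maximize $\Phi(I)-2HM|I|$, and let $\bar\chi_\beta=\max_{k\in I}\chi_\beta(k)$.
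Comparison with the empty set gives $HM|I|\le\Lambda$. Comparison with $I\cup\{k\}$ bounds the
gain from adding any episode $k$. Thus
\[
\sum_\beta\bar\chi_\beta\le2\Lambda,\qquad
\sum_\beta\big(\chi_\beta(k)-\bar\chi_\beta\big)_+\le2HM\quad\text{for all }k .
\]
In the following sums $(k,h)$ ranges over $\K$ and $\beta=\beta_h^k$. By the Cauchy--Schwarz
inequality,
\[
\sum\sqrt{\frac{\chi_\beta(k)}{n_\beta}}
\le\sqrt{HK\sum\frac{\bar\chi_\beta}{n_\beta}}
+\sqrt{\sum\big(\chi_\beta(k)-\bar\chi_\beta\big)_+}\;\sqrt{\sum\frac1{n_\beta}} .
\]
By \eqref{eq:count}, $\sum\bar\chi_\beta/n_\beta\le4\Lambda$ and $\sum1/n_\beta\le2J$. The
remaining sum is at most $2HMK$. Multiplying by $\omega$ proves the lemma.
\end{proof}

\subsection{Compressing the Empirical Model}

A \emph{dipole} is a signed measure $(\delta_z-\delta_y)/\D_\S(z,y)$ with distinct $z,y\in\Y$, or
the zero measure. A \emph{description of length $m$} lists three things for each batch $\beta$:
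\begin{itemize}
\item a completion episode in $[K]\cup\{\infty\}$;
\item a multiple of $\eps$ in $[0,1]$, standing for $\hat r_\beta$;
\item $m$ dipoles, whose average we call $\nu_\beta$.
\end{itemize}
The set $\Sigma_m$ of these descriptions satisfies $\log|\Sigma_m|\le CJm\iota$.

For $\sigma\in\Sigma_m$, $k\in[K]$ and $u\in\U$, define $Q_h^{\sigma,k,u}$ and $V_h^{\sigma,k,u}$
by \eqref{eq:Q} and \eqref{eq:V}, with three substitutions. The active batch of a cell is its
batch of highest index with a listed completion episode before $k$, if there is one. The reward
estimates are the listed ones. The kernel $\Th_\beta$ is replaced by $\Tg_\beta+\eta\nu_\beta$.
Each $V_h^{\sigma,k,u}$ is $L_V$-Lipschitz. It depends only on the ghosts and the entries of
$\sigma$ at steps $h,\dots,H$.

\begin{lemma}\label{lem:compress}
On the clean event, for every $m\ge1$ there is $\sigma\in\Sigma_m$ such that
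\[
\spn\big(V_h^{\sigma,k,u^k}-\Vb_h^k\big)\le CL\iota^{3/2}m^{-1/2}\qquad\text{for all }k,h .
\]
\end{lemma}

\begin{proof}
Fix the entire run. List the true completion episodes and reward estimates. The other entries of
unfinished batches are arbitrary. We choose the dipoles backwards in $h$. When we reach step $h$,
the $K$ functions $f_k=V_{h+1}^{\sigma,k,u^k}$ are already determined.

Let $\beta$ be a completed batch of a cell $c$ at step $h$. Form a random dipole by taking the pair
$(Z_{c,i},Y_{c,i})$ with probability $\D_\S(Z_{c,i},Y_{c,i})/(n_\beta\eta)$ for each $i\in\beta$,
and the zero measure otherwise. These probabilities sum to at most $1$ by \eqref{eq:couple}. The
mean of this dipole is $(\Th_\beta-\Tg_\beta)/\eta$. Its integral against each $f_k$ lies in
$[-L_V,L_V]$. Draw $m$ independent copies. By Hoeffding's inequality and a union bound over $k$,
with probability at least $1/2$ their average satisfies
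\[
\big|(\Tg_\beta+\eta\nu_\beta)f_k-\Th_\beta f_k\big|\le\zeta:=L_V\eta\sqrt{2\log(4K)/m}
\qquad\text{for all }k .
\]
List one such outcome in $\sigma$.

Suppose now that $f_k-\Vb_{h+1}^k$ takes values in $[s,t]$. Since $\Th_\beta$ is a probability
measure, $Q_h^{\sigma,k,u^k}-\Qb_h^k$ lies in $[s-\zeta,t+\zeta]$ at cells that are not blank. At
blank cells it equals $\max f_k-\max\Vb_{h+1}^k\in[s,t]$. The operation \eqref{eq:V} is monotone
and commutes with adding constants. So the span of the difference grows by at most $2\zeta$ from
step $h+1$ to step $h$.

If $h$ is a multiple of $\tau$, all cells are blank and the difference is constant. It is also
constant at step $H+1$. The span is therefore at most $2\tau\zeta$ at every step. Finally,
$\tau\le2/\eps$ and $L_V\eta\le CL\iota\eps$.
\end{proof}

\subsection{Worst-Case Sum of Sampling Errors}

\begin{lemma}\label{lem:chain}
On the clean event, except with probability $\delta/4$,
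\[
\sum_{(k,h)\in\K}\big|G_{\beta_h^k}\Vb_{h+1}^k\big|\lesssim LHK\eps .
\]
\end{lemma}

\begin{proof}
If $M>M_K$, then $\rho=\eps$ and the claim follows from \eqref{eq:norm}. So assume $M=M_K$, which
gives $\rho^2M=\Gamma$. Let $i_1=\lceil\log_2(1/\eps)\rceil\ge i_0$. For $i_0\le i\le i_1$, let
$\sigma_i$ be the description of length $4^i$ from Lemma~\ref{lem:compress}, and write
$V^{(i)}=V_{h+1}^{\sigma_i,k,u^k}$. Then
\[
\Vb_{h+1}^k=V^{(i_0)}+\sum_{i=i_0}^{i_1-1}\big(V^{(i+1)}-V^{(i)}\big)
+\big(\Vb_{h+1}^k-V^{(i_1)}\big).
\]
We treat the three parts in turn. Each use of Lemma~\ref{lem:union} has
$\delta'=\delta/(4(i_1-i_0+1))$.

For the first part, take $\Sigma=\Sigma_{4^{i_0}}$, $f_h^{\sigma,k,u}=V_{h+1}^{\sigma,k,u}$ and
$\omega=2L\rho$. Since $4^{i_0}\le4\rho^{-2}$, its contribution is
\[
\lesssim L\rho\sqrt{HKJ(\rho^{-2}+M)}\lesssim L\sqrt{HKJ\Gamma}.
\]

For the $i$th increment, Lemma~\ref{lem:compress} and \eqref{eq:norm} give
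$\|V^{(i+1)}-V^{(i)}\|_\psi\le\omega_i:=CL\iota^{3/2}2^{-i}$. Take
$\Sigma=\Sigma_{4^{i+1}}\times\Sigma_{4^i}$. To $(\sigma,\sigma')\in\Sigma$ assign the function
$V_{h+1}^{\sigma,k,u}-V_{h+1}^{\sigma',k,u}$ if its seminorm $\|\cdot\|_\psi$ is at most
$\omega_i$, and the zero function otherwise. This function is still determined by the ghosts after
step $h$. For the pair $(\sigma_{i+1},\sigma_i)$ and $u=u^k$, it equals the increment. Since
$2^{-i}\le\rho$, the contribution is
\[
\lesssim L2^{-i}\sqrt{HKJ(4^i+M)}\lesssim L\sqrt{HKJ\Gamma}.
\]

The last part has span $\lesssim L\eps$, so by \eqref{eq:norm} it contributes $\lesssim LHK\eps$.
There are at most $C\iota$ increments, and $\sqrt{HKJ\Gamma}\lesssim HK\eps$ by \eqref{eq:J}.
\end{proof}

\section{Conclusion}

For Lipschitz MDPs, one learned model can serve an arbitrary fixed sequence of objectives at the
minimax rate for a single objective. When the objectives react to the data and $d_\S>2$, the
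regret grows with the size of the menu, until it reaches the rate given by Wasserstein estimation.
Our upper and lower bounds agree along this whole range, up to logarithms, for fixed Lipschitz
constants and dimensions.

We leave open whether the same rates can be attained without knowing $M$. It would also be useful
to combine the compression argument with an adaptive partition, so as to obtain instance-dependent
bounds for changing objectives.

\appendix

\section{Regret Derivation}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The conclusions of Lemmas~\ref{lem:clean}, \ref{lem:opt}, \ref{lem:decomp} and \ref{lem:chain}
hold together with probability at least $1-\delta$. Write
\[
R(K)=\sum_k\Big(V_1^{\star,u^k}(X_1^k)-\Vb_1^k([X_1^k])\Big)
+\sum_k\Big(\Vb_1^k([X_1^k])-V_1^{\pi^k,u^k}(X_1^k)\Big).
\]
The first sum is $\lesssim LHK\eps$ by Lemma~\ref{lem:opt}. So is the second, by
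Lemmas~\ref{lem:decomp} and \ref{lem:chain}. By \eqref{eq:par},
$K\eps=M_K^{(p-2)/(p(d+2))}K^{(d+1)/(d+2)}$. The two special cases follow from
$M_K\le\log(3K)$ and $M_K\le K^{p/(d+p)}$ respectively.
\end{proof}

\section{Proofs for Technical Results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Fix a batch $\beta$ of $c=(h,y,a)$ and put $n=n_\beta$. We prove three bounds, each failing with
probability at most $\delta/(12J)$. A union bound then covers all batches. In the martingale
arguments, visits that never occur contribute zero.

\head{Step One} Given the past, each distance $\xi_i=\D_\S(Z_{c,i},Y_{c,i})\in[0,1]$ has mean at
most $(L_T+2)\eps$, by \eqref{eq:W}. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E\exp\Big(\sum_{i\in\beta}\xi_i\Big)\le\exp\big(2n(L_T+2)\eps\big).
\]
Markov's inequality gives $\sum_{i\in\beta}\xi_i\le2n(L_T+2)\eps+C\iota$. Since $n\ge1/\eps$, this
proves \eqref{eq:couple}. It follows that $|(\Th_\beta-\Tg_\beta)f|\le L_V\eta\le CL\iota\eps$ for
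every $L_V$-Lipschitz $f$.

\head{Step Two} Each reward in the batch has conditional mean within $L_r\eps$ of $r_h(y,a)$.
Including the rounding error, the Azuma--Hoeffding inequality gives
\[
|\hat r_\beta-r_h(y,a)|\le(L_r+1)\eps+C\sqrt{\iota/n}.
\]

\head{Step Three} Let $W$ be the supremum of $|(\Tg_\beta-P_c)(f\circ\psi)|$ over $1$-Lipschitz
$f$. Put $\phi_{i_0}=\psi$ and $\phi_{i-1}=\psi_{i-1}\circ\phi_i$. Then $\phi_0$ is constant. The
difference $f\circ\phi_i-f\circ\phi_{i-1}$ is a function of $\phi_i$ and is bounded by $2^{1-i}$.
The map $\phi_i$ takes at most $C2^{ip}$ values. An empirical law of $n$ independent samples on $s$
points has expected $\ell_1$ error at most $\sqrt{s/n}$. As $p\ge2$,
\[
\E W\le\sum_{i=1}^{i_0}2^{1-i}\sqrt{C2^{ip}/n}\le C\iota\sqrt{\rho^{2-p}/n}=C\iota\sqrt{\Gamma/n}.
\]
Changing one ghost changes $W$ by at most $1/n$. McDiarmid's inequality therefore gives
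$W\le C\iota\sqrt{\Gamma/n}$.

\medskip
The expression inside the absolute value in \eqref{eq:clean} equals
\[
\big(\hat r_\beta-r_h(y,a)\big)+(\Th_\beta-\Tg_\beta)f+(\Tg_\beta-P_c)(f\circ\psi).
\]
By the three steps and $1\le\Gamma\le\eps n_0$, its absolute value is at most
\[
CL\iota\big(\eps+\sqrt{\eps n_0/n}\big)\le Ln_0/n+C'L\iota^2\eps . \qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}

We use a standard averaging argument \cite{auer}.

\begin{lemma}\label{lem:needle}
Let $\mathcal C$ be a finite set. Let $(N_c)_{c\in\mathcal C}$ be nonnegative functions of a
transcript with $\sum_cN_c\le n$. Suppose that laws $\PP_0$ and $\PP_c$ of the transcript satisfy
$\KL(\PP_0\|\PP_c)\le\lambda\E_0N_c$ for all $c\in\mathcal C$. Then
\[
\frac1{|\mathcal C|}\sum_c\frac{\E_cN_c}n\le\frac1{|\mathcal C|}+\sqrt{\frac{\lambda n}{2|\mathcal C|}} .
\]
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\E_cN_c\le\E_0N_c+n\sqrt{\lambda\E_0N_c/2}$. Average over $c$ and use
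the concavity of the square root.
\end{proof}

\subsection{Reduction to One Block}

Divide the horizon into $\lfloor H/(d_\S+2)\rfloor$ \emph{blocks} of $d_\S+2$ steps. Each block
starts in state $0$ and has three parts.
\begin{itemize}
\item For $j\le d_\S$, step $j$ overwrites coordinate $j$ of the state with the first coordinate of
the action. This transition is deterministic and $1$-Lipschitz.
\item At the next step, the \emph{draw}, the agent can therefore play any point
$z=(x,a)\in[0,1]^d$.
\item The last step, the \emph{score}, returns the state to $0$.
\end{itemize}
Leftover steps stay at $0$. Rewards and objectives vanish except where specified below. The regret
is then a sum of nonnegative terms, one for each block.

We choose the blocks independently at random. The objective in a block will depend only on that
block's parameters, draws and random coins. When studying one block, we may give the agent all
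randomness of the other blocks as part of its seed, so that it simulates them. It thus suffices to
bound the expected regret in one block, against every algorithm. Averaging then gives a fixed MDP.

For a side length $\ell$ with $1/\ell$ an integer, partition $[0,1]^d$ into $N=\ell^{-d}$ cubes $c$
with centers $z_c$. Define the tents $\varphi_c(z)=(1-2\|z-z_c\|_\infty/\ell)_+$.

\subsection{One Objective}

Take $\U=\{0\}$ and $\ell=1/\lceil16K^{1/(d+2)}\rceil$. Choose a cube $c$ uniformly. The draw gives
a Bernoulli reward with mean $\frac12+\frac\ell4\varphi_c(z)$ and moves to state $0$. All Lipschitz
constants are at most $1$.

Let $N_c$ count the draws in $c$, and let $\PP_0$ be the law under which every mean is $\frac12$.
The chain rule gives $\KL(\PP_0\|\PP_c)\le\ell^2\E_0N_c$. We have $N\ge16$ and
$K\ell^2/N\le16^{-d-2}$. By Lemma~\ref{lem:needle}, at most half of the draws fall in $c$ on
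average. Every other draw loses $\ell/4$, so the regret of the block is at least $K\ell/8$.

This proves the last statement of Theorem~\ref{thm:lower}. It also proves the first statement when
$d_\S\le2$, and when $M_K\le C_1\log(3K)$, for any constant $C_1$ depending only on $d$. From now
on assume $p=d_\S\ge3$ and $M_K>C_1\log(3K)$, with $C_1$ large.

\subsection{Adaptive Objectives}

\head{Parameters} With $\rho$ and $\eps$ as in \eqref{eq:par}, put
\[
q=\lfloor1/\rho\rfloor,\qquad m=q^p,\qquad \ell=1/\lceil16/\eps\rceil,\qquad \alpha=q\ell .
\]
By \eqref{eq:facts} and $d\ge p$, we have $2^{-p}M_K\le m\le M_K\le K$, $\alpha\le1/16$ and
$N\ge16m$. Also
\begin{equation}\label{eq:gamma}
\gamma:=\frac{K\alpha^2}{Nm}=\frac{Kq^2\ell^{d+2}}m\le\frac{\Gamma\rho^{-2}}{16^{d+2}m}
=\frac{M_K}{16^{d+2}m}\le2^{-9}.
\end{equation}
Since $N\le(17\sqrt K)^d$, a large enough $C_1$ ensures $\sqrt{2\log(2N)/m}\le1/8$.

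\head{The MDP and the Menu} Partition $\S$ into $m$ cubes of side $1/q$. Shift the center of cube
$i$ by $\pm1/(4q)$ in the first coordinate to obtain points $y_{i,\pm1}$. These $2m$ points are
$1/(2q)$-separated, and the two points of a pair are at distance exactly $1/(2q)$.

Choose independent uniform signs $\theta_{c,i}$. For $z\in c$, the draw has the transition law
\[
T(y_{i,s}\mid z)=\frac{1+s\alpha\varphi_c(z)\theta_{c,i}}{2m},\qquad i\in[m],\ s\in\{\pm1\}.
\]
Each function $\sum_c\theta_{c,i}\varphi_c$ is $(2/\ell)$-Lipschitz. Moving mass within pairs
shows that $T$ has Wasserstein Lipschitz constant at most
$\frac1{2q}\cdot\frac\alpha2\cdot\frac2\ell=\frac12$.

For $v\in\{\pm1\}^m$, the objective at the score is the $1$-Lipschitz function
\[
u_v(x)=\frac12+\sum_{i,s}s\,v_i\Big(\frac1{4q}-\|x-y_{i,s}\|_\infty\Big)_+\in[0,1].
\]
The menu allows any $v$ in each block, so $\log|\U|\le Hm\le HM$. A draw at $z\in c$ has expected
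score
\begin{equation}\label{eq:score}
\frac12+\frac\ell4\,\varphi_c(z)\,\frac{\langle v,\theta_c\rangle}m .
\end{equation}
Backward induction shows that every $Q_h^{\star,u}$ is $1$-Lipschitz.

\head{Choice of Objectives} Use $m$ phases of $n=\lfloor K/m\rfloor\ge K/(2m)$ episodes each, and
any objective in the remaining episodes. For a cube $c$ and a pair $i$, let
\[
w_\pm=\prod\big(1\pm s\alpha\varphi_c(z)\big),\qquad \mu_{c,i}=\frac{w_+-w_-}{w_++w_-},
\]
where the product is over past draws at points $z\in c$ with outcomes $y_{i,s}$ in pair $i$.

At the start of a phase, the environment picks a \emph{target} $c^*$ uniformly from the set
$\mathcal C$ of cubes not yet targeted. Note that $|\mathcal C|\ge N/2$. Independently for each
$i$, it sets
\[
v_i=\theta_{c^*,i}\ \text{ with probability }\
\min\Big\{1,\frac1{1+\mu_{c^*,i}\theta_{c^*,i}}\Big\},\qquad v_i=-\theta_{c^*,i}\ \text{ otherwise.}
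\]
It announces $u_v$ throughout the phase.

Let $\mathcal G$ contain the agent's seed, the history before the phase, and all earlier targets
with their sign vectors. Earlier objectives involve only the signs of earlier targets, and the
likelihood of the draws factorizes over $(c,i)$. Hence, given $\mathcal G$, the signs
$\theta_{c,i}$ with $c\in\mathcal C$ are independent with means $\mu_{c,i}$.

The rule above flips only the more likely value of a sign, with total probability
$|\mu_{c^*,i}|/2$. Therefore, given $\mathcal G$ and $c^*$,
\begin{equation}\label{eq:mask}
v\text{ is uniform and independent of }(\theta_c)_{c\ne c^*},\qquad
\E[v_i\theta_{c^*,i}\mid\mathcal G,c^*]=1-|\mu_{c^*,i}| .
\end{equation}

\head{Step One (the target is good)} Let $\Psi$ be the sum of $\mu_{c,i}^2$ over all $i$ and all
cubes not yet targeted. Reveal each target and its signs at the moment it is selected. For the
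remaining cubes, the $\mu_{c,i}$ are posterior means, and hence martingales. A draw changes at
most one of them, from $\mu$ to $(\mu+t)/(1+t\mu)$ with $|t|\le\alpha$. This is a change of at most
$2\alpha$, so the draw increases $\E\Psi$ by at most $4\alpha^2$. Selecting a target only removes
terms from $\Psi$. Thus $\E\Psi\le4\alpha^2K$ at all times. By \eqref{eq:mask} and the
Cauchy--Schwarz inequality,
\[
\E\frac{\langle v,\theta_{c^*}\rangle}m\ge1-\sqrt{\frac{2\E\Psi}{Nm}}\ge1-\sqrt{8\gamma}\ge\frac78 .
\]

\head{Step Two (the other cubes are not)} By \eqref{eq:mask} and the maximal inequality for
Rademacher sums,
\[
\E\max_{c\ne c^*}\frac{|\langle v,\theta_c\rangle|}m\le\sqrt{\frac{2\log(2N)}m}\le\frac18 .
\]

\head{Step Three (the target is rarely played)} Condition on $\mathcal G$. The transcript of the
phase consists of $v$ and the $n$ draws. Let $\PP_c$ be its law given $c^*=c$. Let $\PP_0$ be its
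law when $v$ is instead uniform and independent of $\theta$. Let $N_c$ count the draws in $c$
during the phase.

By \eqref{eq:mask}, the pair $(v,(\theta_{c'})_{c'\ne c})$ has the same law in the two experiments.
Couple them so that this pair agrees. For fixed values of the signs, the two kernels then differ
only on $c$. There, the divergence of one draw is at most
$\alpha\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. Joint convexity of the divergence and the chain
rule give $\KL(\PP_0\|\PP_c)\le4\alpha^2\E_0N_c$. By Lemma~\ref{lem:needle} and \eqref{eq:gamma},
\[
\frac{\E N_{c^*}}n\le\frac2N+\sqrt{\frac{4\alpha^2n}N}\le\frac18+2\sqrt\gamma\le\frac14 .
\]

\head{Combining Terms} Compare the agent's draw $z$ with the center of the target. By
\eqref{eq:score}, the regret of the block in one episode is at least
\[
\frac\ell4\Big(\frac{\langle v,\theta_{c^*}\rangle}m-\mathbf 1\{z\in c^*\}
-\max_{c\ne c^*}\frac{|\langle v,\theta_c\rangle|}m\Big).
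\]
By the three steps, each phase contributes at least
$\frac{n\ell}4(\frac78-\frac14-\frac18)=n\ell/8$ in expectation. The $m$ phases contribute at least
$K\ell/16\ge K\eps/272$. Summing over the blocks gives $\E[R(K)]\ge HK\eps/C$, which completes the
proof of Theorem~\ref{thm:lower}. \qed

\end{document}
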